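# Exact 1-Layer Restricted Boltzmann Machines for Generic Jastrow and CFT Correlator Wave Functions Need Nearly $N^2$ Hidden Spins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many hidden spins a 1-layer restricted Boltzmann machine (RBM) with finite complex weights needs in order to equal a Jastrow wave function of $N$ spins. It is known that $\mathcal O(N^2)$ are enough, and that $N-1$ are enough if some weights are sent to infinity. We prove that a generic Jastrow wave function needs $\Omega(N^2/\log N)$, whatever the connectivity, the size of the weights, and the number of values of the hidden spins. For all but countably many values of the conformal parameter $\alpha$, the same bound holds for the chiral boson CFT correlator wave function at almost every choice of positions. It also holds for translation invariant RBMs on the uniform chain when $N$ is a power of two. These results follow from a theorem on wave functions with polynomially many multi-spin couplings: in an exact RBM of polynomial size, a hidden spin carries on average only $\mathcal O(\log N)$ algebraically independent parameters, although it has $N$ weights. With a second hidden layer, $3N-2$ hidden spins give an exact representation.

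## Introduction

Restricted Boltzmann machines are a standard variational ansatz for quantum spin systems [1], and exactly representable wave functions are the main analytical guide to what they can do. A 1-layer RBM on $n$ visible spins is a function

$$
f(s)=e^{a_0+\sum_i a_is_i}\prod_{j=1}^M\ \sum_{h\in H_j}\exp\Big[h\Big(b_j+\sum_{i=1}^nW_{ij}s_i\Big)\Big],\tag{1}
$$

where (i) $s_i=\pm1$; (ii) the $j$-th hidden spin takes values in a finite set of integers $H_j$ with at least two elements; (iii) the weights $W_{ij}$ and biases $a_i,b_j$ are arbitrary finite complex numbers; (iv) $a_0$ sets the normalization. A 2-layer RBM has a further layer of hidden spins, coupled only to the first.

A Jastrow wave function is the exponential of a quadratic polynomial in the spins. It is an RBM with one hidden spin for each pair of visible spins [2, 3]. He, Zheng, Bernevig and Sierra [4] used this to write the chiral boson correlator wave functions of Ref. [5] exactly with $N(N-1)/2+1$ hidden spins. They also found numerically that $N$ hidden spins give a good approximation at small $\alpha$.

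Since $N$ hidden spins already have $N^2$ weights, parameter counting suggests that the exact construction is very wasteful. Indeed, Montúfar and Rauh [6] for real couplings, and Pei and Clark [7] for complex couplings, reach every Jastrow wave function with $N-1$ hidden spins. Both constructions send weights to infinity. The mechanism is the identity

$$
2e^{-\Lambda}\cosh(\Lambda s_i+\xi_i)=e^{s_i\xi_i}+e^{-2\Lambda-s_i\xi_i},\qquad \xi_i=\sum_{l>i}J_{il}s_l ,\tag{2}
$$

whose last term disappears as $\Lambda\to\infty$.

The purpose of this paper is to decide whether a linear number of hidden spins can be exact without such a limit. For generic couplings they cannot: the pairwise construction is optimal up to one logarithm.

The lower bounds we know of for these states come from parameter counting or Schmidt rank, and stop at about $N/2$. Superpolynomial bounds for other targets use restrictions on the weights [8, 10] or complexity assumptions [9, 10], and the characterization in Ref. [11] concerns bounded connectivity. We make none of these assumptions. By Eq. (2), an argument that is stable under limits cannot give a superlinear bound here. The situation resembles the gap between tensor rank and border rank [12].

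## Jastrow States by 1-Layer RBM

For $A\subseteq\{1,\dots,n\}$ write $s_A=\prod_{i\in A}s_i$. We consider wave functions

$$
\Psi(s)=\exp\Big(\sum_{A\in\mathcal A}J_As_A\Big),\qquad J_A\in\mathbb C,\tag{3}
$$

where $\mathcal A$ is a family of $D$ sets that includes the empty set and all singletons. The Jastrow case consists of all $A$ with $|A|\le2$.

Two hidden spins have the same *type* if they have the same $H_j$, the same bias, and the same weights up to a permutation and changes of sign. We denote the number of types by $K$, so $K\le M$. Types matter only when the RBM has a symmetry.

**Theorem 1.** *Suppose that an RBM with $M\ge1$ hidden spins of $K$ types equals a wave function of the form (3). Let $F$ be the field generated over $\mathbb Q$ by all $e^{W_{ij}}$ and $e^{b_j}$. Then its transcendence degree satisfies*

$$
\operatorname{trdeg}F\le K\log_2\big[8(D+1)M(n+1)\big].\tag{4}
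$$

*The number of algebraically independent $e^{J_A}$ with $|A|\ge2$ obeys the same bound.*

The proof is in section A of the supplementary material. Its idea is as follows. Suppose one hidden spin has $L$ independent weights, and vary one of them algebraically while keeping the form (3). The factor of that hidden spin vanishes at different parameter values for $2^{L-1}$ different visible configurations. But the wave function (3) never vanishes, so these zeros can occur only where some parameter degenerates. There are only polynomially many parameters, so $L$ should be logarithmic.

The difficulty is that the other parameters may be algebraic functions of enormous degree in the one being varied, and so may degenerate very often. We remove it by choosing the independent parameters to maximize the degree of a field extension.

Counting by transcendence degree is classical in algebraic complexity [13], and counting zeros against poles is a standard method for Diophantine equations over function fields [14]. Our choice of parameters imitates the maximal-determinant choice of an Auerbach basis.

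From now on put

$$
\ell_n=2+5\log_2(n+1).
$$

**Corollary 2.** *Let $n\ge3$, and let an RBM equal a Jastrow wave function for which $r$ of the numbers $e^{J_{il}}$ are algebraically independent. If $M\le n^2$, then $K\ge r/\ell_n$. In all cases $M\ge r/\ell_n$.*

*Proof.* Here $D+1=(n^2+n+4)/2\le(n+1)^2/2$. For $M\le n^2$ the argument of the logarithm in Eq. (4) is therefore at most $4(n+1)^5$. For $M>n^2$ we have $M>r$. ∎

For almost all real or complex couplings, $r=n(n-1)/2$, and hence

$$
M\ge\frac{n(n-1)}{2\ell_n}.\tag{5}
$$

For an explicit example, take the $J_{il}$ to be square roots of distinct primes. These are algebraic and linearly independent over $\mathbb Q$, so their exponentials are algebraically independent by the Lindemann–Weierstrass theorem.

In the same way, Theorem 1 shows that generic $k$-spin couplings need $\Omega(n^k/\log n)$ hidden spins for each fixed $k\ge2$. For real couplings, $\mathcal O(n^{k-1})$ suffice if the weights may diverge [6, Theorem 11].

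## Correlator States by 1-Layer RBM

Place $N=2n$ spins at the points $e^{\mathrm i\theta_i}$ of the unit circle, with $0<\theta_1<\dots<\theta_N\le2\pi$. For $\alpha>0$ the chiral boson correlator wave function [4, 5] is, up to normalization,

$$
\psi_\alpha(s)=\delta\Big(\sum_is_i\Big)\prod_{i\ \mathrm{odd}}s_i\ \prod_{i<l}d_{il}^{\ \alpha s_is_l},\qquad d_{il}=\Big|\sin\frac{\theta_i-\theta_l}{2}\Big| .\tag{6}
$$

The uniform chain has $\theta_i=2\pi i/N$.

At fixed positions, Eq. (6) has a single parameter. Theorem 1 is still useful because it counts algebraically independent numbers, and powers of multiplicatively independent positive numbers to a generic common exponent are algebraically independent.

We call an RBM *translation invariant* if there is a permutation $\tau$ of the hidden spins such that

$$
\tau^N=1,\qquad H_{\tau j}=H_j,\qquad b_{\tau j}=b_j,\qquad W_{i+1,\tau j}=W_{ij},
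$$

with $i$ taken modulo $N$. The visible biases are unrestricted. We write $\varphi$ for Euler's totient function.

**Theorem 3.** *Let $N=2n\ge6$. The following statements hold for all $\alpha>0$ outside a countable set that depends on the positions.*

*(a) For almost every choice of positions, every 1-layer RBM equal to $\psi_\alpha$ has*

$$
M\ge\frac{n(n-1)}{2\ell_n}=\Omega\Big(\frac{N^2}{\log N}\Big).
$$

*(b) On the uniform chain, every translation invariant 1-layer RBM equal to $\psi_\alpha$ has at least $(\varphi(N)/2-1)/\ell_n$ orbits of hidden spins whose length does not divide $n$.*

*If the sets $H_j$ are taken from a fixed finite list, the exceptional set of $\alpha$ is finite.*

The proof is in section B of the supplementary material. When $N$ is a power of two, every orbit counted in (b) has length $N$, so

$$
M\ge\frac{N(N-4)}{4\ell_n}.\tag{7}
$$

In the usual symmetric ansatz [1], every orbit has length $N$ by construction. For any even $N$, the hidden spin density $M/N$ must then be $\Omega(\varphi(N)/\log N)$, which is $N^{1-o(1)}$.

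The last sentence of the theorem applies to the binary and $N$-valued hidden spins of Ref. [4]. For these, at fixed positions, the bounds hold for *every* sufficiently small $\alpha$ and for every sufficiently large $\alpha$.

These results also constrain approximations.

**Proposition 4.** *Fix a wave function $\psi$, a number $M$, the sets $H_j$ and, if desired, $\tau$. Suppose that no such RBM equals $\psi$. Let $\epsilon(\Lambda)$ be the least value of $\max_s|f(s)-\psi(s)|$ over those RBMs whose parameters, including $a_0$, have real parts in $[-\Lambda,\Lambda]$. Then $\epsilon(\Lambda)>0$, and there is a constant $c$ with $\epsilon(\Lambda)\ge e^{-c\Lambda}$ for all large $\Lambda$.*

The proof is in section C. Below the thresholds of Corollary 2 and Theorem 3, reaching error $\epsilon$ at fixed $N$ therefore requires parameters of size $\Omega(\log1/\epsilon)$. Eq. (2) attains this rate.

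## 2-Layer RBM for the Correlator States

The infinite weight in Eq. (2) locks a hidden spin to a visible spin [7]. A second layer can do the locking with finite weights, in the style of the gadgets of Ref. [9].

*1. Copying a Visible Spin:* Let $\nu=(1-s)/2$ and $h\in\{0,1\}$. Then

$$
\sum_{h',u\in\{0,1\}}e^{\mathrm i\pi(\nu h'+h'u+uh)+\frac{\mathrm i\pi}{2}(\nu+h'+u)}
=\mathrm i^{\nu}\big[1+\mathrm i(-1)^\nu+\mathrm i(-1)^h+(-1)^{\nu+h}\big]=(2+2\mathrm i)\,\delta_{\nu h}.\tag{8}
$$

This is the familiar fact that the product of the phase and Hadamard gates cubes to a multiple of the identity.

*2. Correlator State:* Apply Eq. (8) at the sites $i=1,\dots,N-1$, and replace $s_i$ by its copy $1-2h_i$ in $e^{s_i\xi_i}$. This gives

$$
e^{\sum_{i<l}J_{il}s_is_l}\propto\sum_{\{h_i,h'_i,u_i\}}\exp\sum_{i=1}^{N-1}\Big[\mathrm i\pi(\nu_ih'_i+h'_iu_i+u_ih_i)+\frac{\mathrm i\pi}{2}(\nu_i+h'_i+u_i)+(1-2h_i)\xi_i\Big].\tag{9}
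$$

The right side is a 2-layer RBM, with $h_i,h'_i$ in the first hidden layer and $u_i$ in the second. Take $J_{il}=\alpha\ln d_{il}$. As in Ref. [4], the sign in Eq. (6) is a visible bias, and one more first-layer spin imposes the constraint:

$$
\sum_{h=0}^{N-1}e^{\mathrm i\pi h\sum_is_i/N}=N\,\delta\Big(\sum_is_i\Big).
$$

Hence $\psi_\alpha$ is exactly a 2-layer RBM with $3N-2$ hidden spins, for all $\alpha$ and all positions.

## Conclusion

The least number of hidden spins in an exact 1-layer RBM for a generic Jastrow wave function lies between $\Omega(N^2/\log N)$ and $\mathcal O(N^2)$. The same is true of the chiral boson correlator with generic $\alpha$ and generic positions. A linear number suffices if one allows either infinite weights or a second layer.

Three questions remain open. First, we do not know whether the logarithm in Eq. (5) can be removed. It cannot be removed from Theorem 1, as shown at the end of section A. Second, our bound for the uniform chain assumes a translation invariant RBM. Third, the method gives no bound at the Haldane–Shastry point $\alpha=1/2$ of the uniform chain, where the amplitudes are algebraic.

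---

# Supplementary Material

## A. Counting the Independent Parameters of an Exact RBM

In this appendix we prove Theorem 1. There are three steps:

1. Regard $F$ as a function field of one variable in which a chosen weight has the largest height (Lemma A.2).
2. Bound from above the total number of zeros of the corresponding hidden factor (Lemma A.3).
3. Bound the same number from below (Lemma A.4).

### Conventions

Shifting $H_j$ by an integer changes only $a_0$ and the visible biases. We may therefore assume $\min H_j=0$. Put

$$
q_j=\max H_j,\qquad P_j(Y)=\sum_{h\in H_j}Y^h,\qquad x_{0j}=e^{b_j},\qquad x_{ij}=e^{W_{ij}},\qquad y_j(s)=x_{0j}\prod_{i=1}^nx_{ij}^{s_i}.
$$

The polynomial $P_j$ has degree $q_j\ge1$, and its roots are nonzero algebraic numbers. By hypothesis,

$$
\Phi(s):=\prod_{j=1}^MP_j(y_j(s))=\exp\Big(\sum_{A\in\mathcal A}J'_As_A\Big),\tag{A.1}
$$

where $J'_A=J_A$ for $|A|\ge2$. In particular, every $P_j(y_j(s))$ is a nonzero element of $F$.

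The functions $s_A$ are orthogonal on $\{\pm1\}^n$, so

$$
\prod_{s}\Phi(s)^{s_A}=\begin{cases}e^{2^nJ'_A},&A\in\mathcal A,\\ 1,&A\notin\mathcal A.\end{cases}\tag{A.2}
$$

Thus $e^{J_A}$ is algebraic over $F$ for $|A|\ge2$, and the last sentence of Theorem 1 follows from Eq. (4).

### Review of Heights

Let $F$ be a finitely generated extension of transcendence degree one of a field $E$, with $E$ algebraically closed in $F$. Each place $\mathfrak p$ of $F/E$ has a positive integer degree $\deg\mathfrak p$ and a valuation $v_{\mathfrak p}:F^*\to\mathbb Z$. The valuation vanishes on $E^*$ and satisfies

$$
v_{\mathfrak p}(zz')=v_{\mathfrak p}(z)+v_{\mathfrak p}(z'),\qquad v_{\mathfrak p}(z+z')\ge\min\{v_{\mathfrak p}(z),v_{\mathfrak p}(z')\}.
$$

A place with $v_{\mathfrak p}(z)>0$ is a zero of $z$, and one with $v_{\mathfrak p}(z)<0$ is a pole. Define the *height* of $z\in F^*$ by $\operatorname{ht}(z)=[F:E(z)]$ if $z\notin E$, and $\operatorname{ht}(z)=0$ if $z\in E$.

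**Theorem A.1** ([15], Theorem 1.4.11). *Every $z\in F^*$ has finitely many zeros and poles, and*

$$
\sum_{\mathfrak p}\max\{v_{\mathfrak p}(z),0\}\deg\mathfrak p=\sum_{\mathfrak p}\max\{-v_{\mathfrak p}(z),0\}\deg\mathfrak p=\operatorname{ht}(z).
$$

It follows that

$$
\sum_{\mathfrak p}|v_{\mathfrak p}(z)|\deg\mathfrak p=2\operatorname{ht}(z),\qquad \operatorname{ht}(zz')\le\operatorname{ht}(z)+\operatorname{ht}(z'),\qquad\operatorname{ht}(z^m)=|m|\operatorname{ht}(z).\tag{A.3}
$$

If $P\in E[Y]$ has degree $q$ and $P(z)\ne0$, counting poles gives

$$
\operatorname{ht}(P(z))=q\operatorname{ht}(z).\tag{A.4}
$$

### A Transcendence Basis of Maximal Degree

Choose one representative hidden spin of each type, and let

$$
X=\{x_{ij}^{q_j}:\ 0\le i\le n,\ j\text{ a representative}\}.
$$

For every hidden spin $j$ and every $i$, either $x_{ij}^{q_j}$ or its inverse lies in $X$. So $F$ is a finite extension of $\mathbb Q(X)$, and $X$ contains a transcendence basis of $F$. Among the finitely many transcendence bases $B\subseteq X$, **choose one for which $[F:\mathbb Q(B)]$ is largest.**

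Assign each element of $B$ to one pair $(i,j)$ that produces it. Let $L$ be the largest number of elements with $i\ge1$ assigned to a single representative $j$. Each representative has only one bias, so

$$
\operatorname{trdeg}F=|B|\le K(L+1).\tag{A.5}
$$

If $L=0$, this already implies Eq. (4). Otherwise, relabel the spins so that $x_{11}^{q_1},\dots,x_{L1}^{q_1}$ are distinct elements of $B$. Put

$$
t=x_{11}^{q_1},\qquad E_0=\mathbb Q(B\setminus\{t\}),
$$

and let $E$ be the algebraic closure of $E_0$ in $F$. Then $F/E$ is a function field of the kind just reviewed, $[E:E_0]$ is finite, and $x_{21},\dots,x_{L1}\in E$. All places and heights below refer to $F/E$. Let $\eta=\operatorname{ht}(t)>0$.

**Lemma A.2.** *For all $i,j$ we have $q_j\operatorname{ht}(x_{ij})\le\eta$. For all $s$ we have $\operatorname{ht}(\Phi(s))\le M(n+1)\eta$.*

*Proof.* Let $z\in X$. If $z\in E$, its height is zero. Otherwise $z$ is transcendental over $E_0$, so $(B\setminus\{t\})\cup\{z\}$ is a transcendence basis contained in $X$. Also $[E(z):E_0(z)]=[E:E_0]$. The choice of $B$ gives

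$$
\operatorname{ht}(z)=\frac{[F:E_0(z)]}{[E:E_0]}\le\frac{[F:E_0(t)]}{[E:E_0]}=\eta .
$$

This proves the first claim. By Eqs. (A.3) and (A.4), each factor $P_j(y_j(s))$ then has height at most $(n+1)\eta$, which proves the second. ∎

### Zeros of One Hidden Factor

For each place, record the highest order to which the first factor vanishes at any visible configuration:

$$
\mu_{\mathfrak p}=\max\Big\{0,\ \max_s v_{\mathfrak p}\big(P_1(y_1(s))\big)\Big\},\qquad Z=\sum_{\mathfrak p}\mu_{\mathfrak p}\deg\mathfrak p .
$$

**Lemma A.3.** $Z\le2(D+1)M(n+1)\eta$.

*Proof.* Fix $\mathfrak p$, and expand the real function $s\mapsto v_{\mathfrak p}(\Phi(s))$ in the basis $s_A$. Applying $v_{\mathfrak p}$ to Eq. (A.2) shows that the coefficients with $A\notin\mathcal A$ vanish. Each of the other $D$ coefficients has absolute value at most

$$
m_{\mathfrak p}=2^{-n}\sum_s|v_{\mathfrak p}(\Phi(s))| .
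$$

Hence $v_{\mathfrak p}(\Phi(s))\le Dm_{\mathfrak p}$ for every $s$.

Since $P_j$ has constant coefficients and degree $q_j$,

$$
v_{\mathfrak p}\big(P_j(y_j(s))\big)\ge\min\{0,q_jv_{\mathfrak p}(y_j(s))\}\ge-q_j\sum_{i=0}^n|v_{\mathfrak p}(x_{ij})| .
$$

Now write $P_1(y_1(s))=\Phi(s)/\prod_{j\ge2}P_j(y_j(s))$. Neither of the two bounds depends on $s$, so

$$
\mu_{\mathfrak p}\le Dm_{\mathfrak p}+\sum_{j=1}^M\sum_{i=0}^nq_j|v_{\mathfrak p}(x_{ij})| .
$$

Multiply by $\deg\mathfrak p$ and sum over places. By Eq. (A.3) and Lemma A.2, the first term contributes at most $2DM(n+1)\eta$ and the second at most $2M(n+1)\eta$. ∎

**Lemma A.4.** $Z\ge2^{L-1}\eta$.

*Proof.* The ratio of $y_1(1,1,\dots,1)$ to $y_1(-1,1,\dots,1)$ is $x_{11}^2$, which has height $2\eta/q_1$. By Eq. (A.3), one of these two elements has height at least $\eta/q_1$. Call it $w$.

Start from the corresponding configuration and flip the spins in a subset $S\subseteq\{2,\dots,L\}$. This changes $y_1$ to $c_Sw$, where

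$$
c_S=\prod_{i\in S}x_{i1}^{-2}\in E^* .
$$

By Eq. (A.4), each of the $2^{L-1}$ elements $P_1(c_Sw)$ has height at least $\eta$. By Theorem A.1, it suffices to show that no two of them have a common zero.

Let $S\neq S'$. Then $(c_S/c_{S'})^{q_1}$ is a nontrivial Laurent monomial in elements of $B$, so $c_S/c_{S'}$ is transcendental over $\mathbb Q$. The roots of $P_1$ are nonzero algebraic numbers. Hence $P_1(c_SY)$ and $P_1(c_{S'}Y)$ have no common root, and there are $U,V\in E[Y]$ with

$$
U(w)P_1(c_Sw)+V(w)P_1(c_{S'}w)=1 .\tag{A.6}
$$

Suppose $\mathfrak p$ is a common zero. A pole of $w$ is a pole of $P_1(c_Sw)$, so $v_{\mathfrak p}(w)\ge0$. Then $U(w)$ and $V(w)$ have no pole at $\mathfrak p$, and the left side of Eq. (A.6) has positive valuation. This contradicts $v_{\mathfrak p}(1)=0$. ∎

*Proof of Theorem 1.* Lemmas A.3 and A.4 give $2^{L+1}\le8(D+1)M(n+1)$. Substituting into Eq. (A.5) gives Eq. (4). ∎

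### Sharpness of Theorem 1

Take $M=2^n$ hidden spins with $H_j=\{0,1\}$, and require $\Phi(s)=2^M$ for all $s$. These are $2^n$ equations in $M(n+1)$ nonzero unknowns, and $x_{ij}=1$ is a solution. So the solution set has a component of dimension at least $Mn$, defined over $\overline{\mathbb Q}$.

A generic point of this component is an RBM for the constant wave function with $\operatorname{trdeg}F\ge Mn=M\log_2M$. Here $D=n+1$, and the right side of Eq. (4) is at most $(1+o(1))M\log_2M$. Theorem 1 is therefore sharp to leading order in this case.

## B. Lower Bounds for the Correlator Wave Function

In this appendix we prove Theorem 3.

### Reduction to a Jastrow Wave Function

Restrict to the configurations

$$
s_a=\sigma_a,\qquad s_{a+n}=-\sigma_a,\qquad \sigma\in\{\pm1\}^n,\tag{B.1}
$$

all of which satisfy $\sum_is_i=0$. The sign in Eq. (6) is the exponential of an affine function of $\sigma$. So $\psi_\alpha$ becomes a Jastrow wave function of $\sigma$, with couplings

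$$
J_{ab}=\alpha\lambda_{ab},\qquad \lambda_{ab}=\ln\frac{d_{ab}\,d_{a+n,b+n}}{d_{a,b+n}\,d_{a+n,b}},\qquad 1\le a<b\le n.\tag{B.2}
$$

An RBM for $\psi_\alpha$ restricts to an RBM for this function. It has the same hidden spins, with weights $\widetilde W_{aj}=W_{aj}-W_{a+n,j}$.

Let $r$ be the dimension of the $\mathbb Q$-linear span of the real numbers $\lambda_{ab}$.

**Lemma B.1.** *For all $\alpha$ outside a countable set, every RBM with $1\le M\le n^2$ that equals a Jastrow wave function with pair couplings $\alpha\lambda_{ab}$ has $K\ge r/\ell_n$. If the $H_j$ come from a fixed finite list, the exceptional set is finite.*

*Proof.* We may assume $r\ge1$. Choose linearly independent $\lambda_1,\dots,\lambda_r$ among the $\lambda_{ab}$. For a nonzero polynomial $Q$ with rational coefficients, the function

$$
\alpha\mapsto Q(e^{4\alpha\lambda_1},\dots,e^{4\alpha\lambda_r})\tag{B.3}
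$$

is a nontrivial real linear combination of exponentials with distinct real exponents. By Rolle's theorem and induction on the number of terms, it has finitely many real zeros. There are countably many $Q$. Outside a countable set of $\alpha$, the numbers $e^{\alpha\lambda_1},\dots,e^{\alpha\lambda_r}$ are therefore algebraically independent, and Corollary 2 applies.

For the second statement, consider all RBMs with $1\le M\le n^2$ and $K<r/\ell_n$. There are finitely many choices of $M$, of the $H_j$, and of the signed permutations that relate each hidden spin to its representative. For each choice, being a Jastrow wave function means

$$
\Phi(\sigma)=C\prod_au_a^{\nu_a}\prod_{a<b}u_{ab}^{\nu_a\nu_b},\qquad \nu_a=\frac{1-\sigma_a}2,
$$

for some nonzero $C,u_a,u_{ab}$, where $u_{ab}=e^{4J_{ab}}$. These are algebraic conditions over $\mathbb Q$.

By Chevalley's theorem, the possible values of the $r$ chosen $u_{ab}$ form a constructible subset of $\mathbb C^r$ defined over $\mathbb Q$. By Corollary 2, it contains no point with algebraically independent coordinates. It therefore lies in the zero set of a single nonzero rational polynomial $Q$. The exceptional $\alpha$ are zeros of the one function (B.3). ∎

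### Generic Positions

**Lemma B.2.** *For almost all positions, $r=n(n-1)/2$.*

*Proof.* Different $\lambda_{ab}$ involve disjoint sets of pairs $\{i,l\}$. A nontrivial rational relation among them thus gives integers $m_{il}$, not all zero, with

$$
1=\prod_{i<l}d_{il}^{2m_{il}}=\prod_{i<l}\Big(-\frac{(z_i-z_l)^2}{4z_iz_l}\Big)^{m_{il}},\qquad z_i=e^{\mathrm i\theta_i}.
$$

By unique factorization, the right side is a nonconstant rational function of the $z_i$. It equals one only on a null set of angles. There are countably many choices of the $m_{il}$. ∎

### The Uniform Chain

On the uniform chain, Eq. (B.2) reads $\lambda_{ab}=2\ln\tan(\pi(b-a)/N)$. We use the following result on cyclotomic units.

**Theorem B.3** (Ramachandra; [16], Theorem 8.3). *Let $N'>2$ with $N'\not\equiv2\pmod4$, and let $\zeta=e^{2\pi\mathrm i/N'}$. There are $\varphi(N')/2-1$ multiplicatively independent real units of $\mathbb Z[\zeta]$, each of which is a root of unity times a product of integer powers of nonzero numbers $1-\zeta^m$.*

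**Lemma B.4.** *On the uniform chain, $r\ge\varphi(N)/2-1$.*

*Proof.* Let $V$ be the $\mathbb Q$-span of the $\lambda_{ab}$ and $\ln2$, so that $\dim V\le r+1$. For $m\not\equiv0\pmod N$ put

$$
G(m)=\ln|1-e^{2\pi\mathrm im/N}|=\ln|2\sin(\pi m/N)| .
$$

Then $G(n)=\ln2\in V$, and for $m\not\equiv0,n$,

$$
2G(m)-G(2m)=\ln|\tan(\pi m/N)|\in V.\tag{B.4}
$$

We claim that every $G(m)$ lies in $V$. Follow the sequence $m,2m,4m,\dots$ modulo $N$. It can reach $0$ only by passing through $n$. If it first reaches $n$ after $a$ doublings, Eq. (B.4) gives $2^aG(m)\in V$. If it never reaches $n$, then $2^am\equiv2^bm$ for some $a<b$, and Eq. (B.4) gives $(2^b-2^a)G(m)\in V$. This proves the claim.

Apply Theorem B.3 with $N'=N$ if $4\mid N$, and with $N'=N/2$ otherwise. In both cases $\varphi(N')=\varphi(N)$. The logarithms of the absolute values of the resulting units lie in $V$. They are linearly independent over $\mathbb Q$, because the units are real and multiplicatively independent. The number $\ln2$ is not in their span, since no nonzero power of $2$ is a unit. Hence $\dim V\ge\varphi(N)/2$. ∎

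*Proof of Theorem 3.* Take $\alpha$ outside the exceptional set of Lemma B.1. In both (a) and (b), some $\lambda_{ab}$ is nonzero, so the restricted wave function cannot be represented without hidden spins.

(a) If $M>n^2$, there is nothing to prove. Otherwise Lemmas B.1 and B.2 give $M\ge K\ge n(n-1)/(2\ell_n)$.

(b) If $j$ lies in an orbit whose length divides $n$, then $W_{a+n,j}=W_{aj}$, so $\widetilde W_{aj}=0$ for all $a$. On the configurations (B.1), such a hidden spin contributes a nonzero constant, which we absorb into $a_0$. Let $K_0$ be the number of remaining orbits.

Extending the index $a$ modulo $N$, we have $\widetilde W_{a+n,j}=-\widetilde W_{aj}$ and $\widetilde W_{a+1,\tau j}=\widetilde W_{aj}$. So $\tau$ acts on the restricted weights by a signed cyclic permutation, and all hidden spins in an orbit have the same type. The restricted RBM thus has at most $K_0$ types and at most $NK_0$ hidden spins.

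If $K_0\le n/2$, then $NK_0\le n^2$, and Lemmas B.1 and B.4 give $K_0\ge(\varphi(N)/2-1)/\ell_n$. If $K_0>n/2$, the same inequality holds because $\varphi(N)\le n$. ∎

## C. Growth of the Weights

In this appendix we prove Proposition 4. We use the fact that a semialgebraic function on a half-line $(R_0,\infty)$ is bounded in absolute value by a power of its argument for large arguments ([17], Proposition 2.6.1).

*Proof of Proposition 4.* Each amplitude $f(s)$ is a Laurent polynomial in the exponentials of the parameters. With $R=e^\Lambda$, each exponential ranges over the compact annulus $R^{-1}\le|x|\le R$. Translation invariance, if imposed, only identifies some of these variables.

The minimum defining $\epsilon(\Lambda)$ is therefore attained, and it is positive because no such RBM equals $\psi$. By the Tarski–Seidenberg theorem, it is a semialgebraic function of $R$. Applying the quoted bound to its reciprocal gives $1/\epsilon(\Lambda)\le R^c=e^{c\Lambda}$ for some $c$ and all large $\Lambda$. ∎
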